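# HIGH BREAKDOWN ESTIMATORS OF MULTIVARIATE LOCATION AND COVARIANCE WITH EXACT NORMAL AND WISHART DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

For $n\ge 2m+p+1$ points in $\mathbb R^p$, we prove that there are affine equivariant estimators of location and covariance that withstand $m$ outliers at every collection in general position, and that at normal samples have exactly the joint distribution of the mean and covariance of $n-m$ observations. This covers the maximal breakdown point of covariance estimators, and the number $n-m$ cannot be increased. The same distribution appears in the limit when at most $m-2$ observations are sent to infinity. The estimators are nonrandomized but not explicit. Finally, we give an explicit randomized correction that gives this distribution, at uncontaminated normal samples, to subset estimators such as the minimum covariance determinant estimator.

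*Key words and phrases.* Breakdown point, affine equivariance, Wishart distribution, exact inference, coupling.

**1. Introduction.** Classical multivariate analysis rests on the fact that the mean and the covariance matrix of a normal sample are independent, with a normal and a Wishart distribution. The exact theory of Hotelling's $T^2$, of correlation and regression coefficients and of principal components follows from it. However, one outlier can ruin both statistics. Affine equivariant estimators that withstand many outliers are available, such as the minimum covariance determinant (MCD) estimator of Rousseeuw (1985). Davies (1987) showed that, at $n$ points of $\mathbb R^p$ in general position, the breakdown point of an affine equivariant covariance estimator is at most $\lfloor(n-p+1)/2\rfloor/n$.

Lopuhaä and Rousseeuw (1991) studied the plan of screening the data with such an estimator and treating the remainder classically. They proved that this preserves the breakdown point. It does not preserve the classical distribution theory. In its place there are limit theorems [Lopuhaä (1999), Cator and Lopuhaä (2012)] and approximations modeled on the Wishart and $F$ distributions [Willems, Pison, Rousseeuw and Van Aelst (2002), Hardin and Rocke (2005), Cerioli (2010)]. Pivotal statistics can be calibrated by simulation, but the calibration generally changes when gross outliers are present. In regression, Chen and Bien (2020) obtained exact conditional tests after certain deletion rules, by passing to truncated distributions. We know of no earlier pair of estimators that withstands even one outlier and has the classical joint distribution.

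Must one choose between a high breakdown point and exact normal theory? We show that one need not, and that the price is exactly one observation per outlier to be withstood. Section 2 proves that no estimator, equivariant or not, can pay less. Section 3 contains the main tool, a transport inequality for the position of a normal subsample within the whole sample.

Section 4 gives the main result. For every $m$ allowed by the bound of Davies, there are affine equivariant estimators that withstand $m$ outliers in general position and are distributed, at normal samples, as the mean and covariance of $n-m$ observations. Every procedure based on these two statistics therefore has a high breakdown version with the classical level, power and risk for sample size $n-m$. The distribution is the same in the limit when any number of observations, up to $m-2$, are sent to infinity.

Section 5 shows that the error under $m$ arbitrary replacements is of order $\sqrt{p/n}+(m/n)\log(n/m)$, provided that $n-2m-p$ is at least a fixed fraction of $n$. The estimators of Section 4 come from an existence argument, and we do not claim that they are continuous or computable. Section 6 therefore gives an explicit randomized correction, which yields the exact distribution at uncontaminated normal samples.

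**2. The price of an exact distribution.** A collection $\mathbf X=(x_1,\dots,x_n)$ in $\mathbb R^p$ is in *general position* if no hyperplane contains $p+1$ of its points. Estimators $t_n$ of location and $C_n$ of covariance are Borel functions of $\mathbf X$. They are *affine equivariant* if the map $x\mapsto Ax+b$, with $A$ nonsingular, turns them into $At_n+b$ and $AC_nA^{\mathrm T}$. They *withstand $m$ outliers at* $\mathbf X$ if $t_n$, $C_n$ and $C_n^{-1}$ stay bounded when at most $m$ points of $\mathbf X$ are replaced arbitrarily. Equivalently, both replacement breakdown points [Donoho and Huber (1983)] are at least $(m+1)/n$.

Statements about *normal samples* refer to independent $N_p(\mu,\Sigma)$ observations, for all $\mu$ and all nonsingular $\Sigma$. Matrix norms are operator norms, and $\mathbf I$ is an identity matrix.

THEOREM 2.1. *Let $0\le m<n$. Suppose that at normal samples $t_n\sim N_p(\mu,\Sigma/a)$ and $\nu C_n\sim W_p(\nu,\Sigma)$ are independent. If $(t_n,C_n)$ withstands $m$ outliers on a set of collections of positive Lebesgue measure, then $a\le n-m$ and $\nu\le n-m-1$.*

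PROOF. Put $h=n-m$. Let $B_K$ be the set of $(x_1,\dots,x_h)$ with all $\|x_i\|\le K$, such that $\|t_n\|\le K$ and $\|C_n\|\le K$ for almost all values of the other $m$ points. This is a Borel set, and it has positive measure for some $K$.

Take $\mu=(s,0,\dots,0)^{\mathrm T}$ and $\Sigma=\mathbf I$. For some $c>0$ and all large $s$,
$$c\,e^{-h(s+K)^2/2}\le P(B_K)\le P(\|t_n\|\le K)\le e^{-a(s-K)^2/2}.$$
Hence $a\le h$. Next take $\mu=0$ and $\Sigma=\operatorname{diag}(s^2,1,\dots,1)$. As $s\to\infty$,
$$c\,s^{-h}\le P(B_K)\le P(|t_{n1}|\le K)\,P(C_{n,11}\le K)=O(s^{-1-\nu}),$$
so that $\nu+1\le h$. □

The first half of this proof follows the large deviation argument of He, Jurečková, Koenker and Portnoy (1990). For monotone equivariant estimators the same bound appears in Remark 4.1 of Lopuhaä and Rousseeuw (1991).

From now on we fix
$$m\ge1,\qquad n\ge 2m+p+1,\qquad h=n-m. \tag{2.1}$$
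To treat location and covariance together, write
$$[h,t,W]=\begin{pmatrix}h&ht^{\mathrm T}\\ ht&W+htt^{\mathrm T}\end{pmatrix},\qquad z_i=\binom1{x_i},\qquad M_I=\sum_{i\in I}z_iz_i^{\mathrm T}.$$
Then $M_I=[\,|I|,\bar x_I,W_I]$, where $\bar x_I$ is the mean and $W_I$ the centered matrix of sums of squares and products of the points in $I$. For the whole collection we omit the index. We identify $(t_n,C_n)$ with $T_n=[h,t_n,(h-1)C_n]$. We call it *exact* if at normal samples $T_n$ is distributed as $M_I$ for a fixed $I$ with $|I|=h$.

For positive definite matrices we use Thompson's metric
$$d(A,B)=\min\{r\ge0: e^{-r}B\le A\le e^rB\},$$
and we put $d=\infty$ if either matrix is singular. Its closed balls are compact and convex. Affine maps of the data act on the above matrices by congruence, and so preserve $d$. If $M_H$ is nonsingular, $S\subset H$, $i\notin H$ and $J\supset S\cup\{i\}$, then
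$$d(M_J,M_S)\ge\log(1+z_i^{\mathrm T}M_H^{-1}z_i). \tag{2.2}$$

The obvious candidate for an exact estimator is $M_J$, for a well chosen subset $J$ of size $h$. The next result shows that this always needs a correction.

THEOREM 2.2. *Let $J(\mathbf X)$ be a Borel choice of $h$ points, whose mean and covariance withstand $m$ outliers at every collection in general position. If $T_n$ is exact and $d(T_n,M_J)\le r$ almost everywhere, then $r\ge(2/h)\log\binom nm$.*

PROOF. Take $\mu=0$ and $\Sigma=\operatorname{diag}(s^2,1,\dots,1)$, and let $s\to\infty$. For $|I|=h$ let $A_I=\{\sum_{i\in I}x_{i1}^2\le1\}$. Given $A_I$, the law of the points in $I$ converges in total variation to an absolutely continuous law, and the other points tend to infinity in probability. Since $M_J$ does not break down, $P(J=I\mid A_I)\to1$.

The events $A_I\cap\{J=I\}$ are disjoint. On each of them, almost surely, $ht_{n1}^2+(h-1)C_{n,11}\le e^r$, and the left-hand side is distributed as $s^2\chi^2_h$. Therefore
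$$\binom nm\le\lim_{s\to\infty}\frac{P(s^2\chi_h^2\le e^r)}{P(s^2\chi_h^2\le1)}=e^{rh/2}.\qquad\square$$

**3. A transport inequality.** In this section the collection has $N$ points, where $h<N\le n$, and $k=N-h$. Consider pairs $(T,M)$ of positive definite matrices of order $p+1$, with upper left entries $h$ and $N$. The orbit of such a pair under affine maps is called its *position*. Let $\mathcal Q$ be the set of positions.

Every pair can be transformed so that $M=[N,0,\mathbf I]$, which determines $T$ up to an orthogonal map of $\mathbb R^p$. The distance $d(\theta,\theta')$ between two positions is the minimum of $d(T,T')$ over representatives $(T,M)$ and $(T',M)$ with a common $M$. One of the two representatives may be prescribed. Being a quotient by a compact group of isometries, $\mathcal Q$ is a complete separable metric space. Let $\pi$ be the law of the position of $(M_I,M)$ at normal samples, where $|I|=h$.

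LEMMA 3.1. *Let $T$ be affine equivariant, or randomized and affine equivariant in distribution. If at normal samples the position of $(T,M)$ has law $\pi$, then $(T,M)$ is distributed as $(M_I,M)$.*

PROOF. The standardized sample $W^{-1/2}(x_i-\bar x)$, $i\le N$, is independent of $M$, and its law is invariant under orthogonal maps of $\mathbb R^p$. The value of $T$ at this sample has the same two properties, so its law is determined by the law of its orbit. The same holds for $M_I$. Now transform back by $x\mapsto\bar x+W^{1/2}x$. □

We need coordinates for $\pi$. Standardize by $x\mapsto W_I^{-1/2}(x-\bar x_I)$, and let $O$ be the complement of $I$. Let $U$ be the $k\times p$ matrix whose first row is $\sqrt{hk/N}\,\bar x_O^{\mathrm T}$, and whose other rows are $k-1$ orthonormal contrasts of the points in $O$. Then $(M_I,M)$ becomes
$$\big([h,0,\mathbf I],\,[N,\bar x,W]\big),\qquad \bar x=\sqrt{k/(Nh)}\;U^{\mathrm T}e_1,\qquad W=\mathbf I+U^{\mathrm T}U. \tag{3.1}$$
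Denote its position by $\theta(U)$. At a standard normal sample, $U$ is a standard normal matrix times the inverse square root of an independent $W_p(h-1,\mathbf I)$ matrix. Integrating out the latter shows that $U$ has a density proportional to
$$\det(\mathbf I+U^{\mathrm T}U)^{-(N-1)/2}. \tag{3.2}$$
Both this density and $\theta(U)$ are unchanged when $U$ is multiplied on the right by an orthogonal matrix.

Define
$$\Delta=\frac2{h-p}\log\left\{2^{2p+m+2}\binom nm\right\},\qquad\rho=e^\Delta-1,\qquad\omega=\frac1{2+4\rho},$$
and note that $\rho\ge\Delta\ge m/h$. For a unit vector $\phi$ and $0<s<1$, let $c(s)$ be the probability that a uniform unit vector $v$ satisfies $(v^{\mathrm T}\phi)^2\ge1-s$. Then
$$c(s)\ge2^{-p}s^{(p-1)/2}. \tag{3.3}$$
This is trivial for $p=1$. For $p\ge2$ it follows from the $\operatorname{Beta}((p-1)/2,1/2)$ density of $1-(v^{\mathrm T}\phi)^2$, because $\sqrt\pi\,\Gamma((p+1)/2)/\Gamma(p/2)\le\sqrt{\pi p/2}\le2^p$.

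Now let $v$ be the first basis vector of $\mathbb R^p$. Let $\phi$ be a leading unit eigenvector of $U^{\mathrm T}U$, which is almost surely unique up to sign. Put
$$\mathcal A=\{U:\|U\|^2>4\rho,\ (v^{\mathrm T}\phi)^2\ge1-\omega\},\qquad q=v^{\mathrm T}W^{-1}v.$$
On $\mathcal A$ we have
$$1-q\ge(1-\omega)\|\mathbf I-W^{-1}\|\ge\frac{2\rho}{1+2\rho}, \tag{3.4}$$
so that $\rho q/(1-q)\le1/2$. Define
$$a=\sqrt{1+\rho},\qquad\sigma=\Big(1-\frac{\rho q}{1-q}\Big)^{1/2},\qquad\Lambda(U)=a^{h-1}\sigma^{k-2}.$$
For $U\in\mathcal A$ let $\Psi(U)=UD$, where $D=\operatorname{diag}(\sigma/a,1,\dots,1)$. Finally, with $\eta=(1-\sigma)/q$, put
$$B=\mathbf I-\eta W^{-1}vv^{\mathrm T},\qquad L=B+(a-\sigma)vv^{\mathrm T},\qquad b=(\mathbf I-B)^{\mathrm T}\bar x. \tag{3.5}$$
The next lemma shows that $\Psi$ multiplies probabilities by a large factor, while it moves positions by at most $6\Delta$.

LEMMA 3.2. (i) *The map $\Psi$ is injective, and $P(U\in\Psi(\mathcal B))=E[\Lambda(U)1_{\mathcal B}(U)]$ for Borel sets $\mathcal B\subset\mathcal A$. Moreover, $c(\omega)\Lambda\ge4\binom nm$ on $\mathcal A$.*

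(ii) *For $U\in\mathcal A$ the pair $([h,b,L^{\mathrm T}L],[N,\bar x,W])$ has position $\theta(\Psi(U))$, and $d([h,b,L^{\mathrm T}L],[h,0,\mathbf I])\le6\Delta$.*

(iii) *If $\|U\|^2\le4\rho$, every pair $(T,M)$ with position $\theta(U)$ satisfies $e^{-9\Delta}M\le T\le M$.*

PROOF. (i) Write $U=(u,U_2)$, with first column $u$, and let $\xi=u^{\mathrm T}(\mathbf I+U_2U_2^{\mathrm T})^{-1}u$. Then $\det W=(1+\xi)\det(\mathbf I+U_2^{\mathrm T}U_2)$, and $q=1/(1+\xi)$ by Cramer's rule. Passing to polar coordinates for $u$ in (3.2), we find that $\xi$ is independent of $(U_2,u/\|u\|)$, with density proportional to $\xi^{k/2-1}(1+\xi)^{-(N-1)/2}$. Thus $q$ has density proportional to
$$q^{(h-3)/2}(1-q)^{(k-2)/2}.$$
The map $\Psi$ fixes $(U_2,u/\|u\|)$. It replaces $q$ by $a^2q$, and hence $1-q$ by $\sigma^2(1-q)$. This gives injectivity and the change of variables formula. Since $1/2\le\sigma^2\le1$ and $\omega\ge1/(4a^2)$, inequality (3.3) yields
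$$c(\omega)\Lambda\ge2^{-2p-m}a^{h-p}=4\binom nm.$$

(ii) The matrices $B$ and $L$ differ only in their first rows, which are $\sigma v^{\mathrm T}$ and $av^{\mathrm T}$. Hence $DL=B$ and $L^{\mathrm T}L=B^{\mathrm T}B+(a^2-\sigma^2)vv^{\mathrm T}$. Also,
$$B^{\mathrm T}WB=W-\frac{1-\sigma^2}q\,vv^{\mathrm T},\qquad\frac{1-\sigma^2}q=\frac\rho{1-q}=a^2-\sigma^2.$$
It follows that $L^{\mathrm T}(\mathbf I+DU^{\mathrm T}UD)L=W$ and $L^{\mathrm T}D\bar x+b=\bar x$. So $x\mapsto L^{\mathrm T}x+b$ carries the pair (3.1) belonging to $UD$ into the stated pair.

To bound the distance, write $W^{-1}v=qv+g$ with $g\perp v$. By (3.4), $\|g\|\le\|\mathbf I-W^{-1}\|\le2(1-q)$. Further, $\eta\le(1-\sigma^2)/q=\rho/(1-q)$. Therefore
$$L=\mathbf I+wv^{\mathrm T},\qquad w=(a-1)v-\eta g,\qquad\|w\|^2\le\rho^2/4+4\rho^2.$$
Next, $b=\eta(v^{\mathrm T}W^{-1}\bar x)v$, and $\|UW^{-1}v\|^2=q-\|W^{-1}v\|^2\le q(1-q)$. Since $k/N\le\rho$,
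$$h\|b\|^2\le\frac kN\,\eta^2q(1-q)\le\frac{\rho^3q}{1-q}\le\frac{\rho^2}2.$$
Consequently the matrix
$$G=\begin{pmatrix}1&0\\ \sqrt h\,b&L^{\mathrm T}\end{pmatrix}$$
is the identity plus a matrix of rank one and norm at most $3\rho$. Its determinant is $a\ge1$, so $G^{-1}=\mathbf I-(G-\mathbf I)/a$. Both $G$ and $G^{-1}$ thus have norm at most $1+3\rho$. The distance in question equals $d(GG^{\mathrm T},\mathbf I)\le2\log(1+3\rho)\le6\Delta$.

(iii) For the pair (3.1) we have $T^{-1/2}MT^{-1/2}=\mathbf I+\tilde U^{\mathrm T}\tilde U$. Here $\tilde U$ is obtained from $U$ by multiplying the first row by $\sqrt{N/h}$ and adjoining $\sqrt{k/h}\,e_1$ as a new first column. Since $N\le2h$, we get $\|\tilde U\|^2\le k/h+2\|U\|^2\le9\rho$. Finally, $1+9\rho\le e^{9\Delta}$. □

Write $A^r$ for the open $r$-neighborhood of $A\subset\mathcal Q$. We use the following theorem of Strassen (1965). If two finite Borel measures $\alpha$ and $\beta$ of equal mass on a complete separable metric space satisfy $\alpha(A)\le\beta(A^r)$ for all Borel sets $A$, then they have a coupling concentrated on $\{d\le r\}$. The passage from expansion to a matching with bounded displacement is familiar in geometric group theory [see Whyte (1999)].

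THEOREM 3.1. *Let $\alpha$ and $\beta$ be measures of equal mass on $\mathcal Q$, both lying between $\pi/4$ and $\binom nm\pi$. Then they have a coupling concentrated on $\{d\le10\Delta\}$.*

PROOF. Let $r=10\Delta$ and $\mathcal C=\{\theta(U):\|U\|^2\le4\rho\}$. By Lemma 3.2(iii), $\mathcal C$ has diameter at most $9\Delta$.

Suppose first that the Borel set $A$ misses $\mathcal C$, and let $\mathcal B=\mathcal A\cap\theta^{-1}(A)$. By orthogonal invariance, $P(U\in\mathcal B)=c(\omega)\pi(A)$. By Lemma 3.2(ii), $\theta(\Psi(\mathcal B))\subset A^r$. Lemma 3.2(i) now gives $\pi(A^r)\ge4\binom nm\pi(A)$, and hence
$$\alpha(A)\le\beta(A^r)\quad\text{and}\quad\beta(A)\le\alpha(A^r). \tag{3.6}$$

Suppose next that $A$ meets $\mathcal C$. Then $A_1=\mathcal Q\setminus A^r$ misses $\mathcal C$. By (3.6), $\beta(A_1)\le\alpha(A_1^r)\le\alpha(\mathcal Q\setminus A)$. The masses are equal, so again $\alpha(A)\le\beta(A^r)$. Strassen's theorem completes the proof. □

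**4. Exact estimators with high breakdown point.** We start from subsets whose moments change little when some points are removed. This is an affine invariant form of the resilience criterion of Steinhardt, Charikar and Valiant (2018). For $|I|=h$ and $1\le j\le m$ let
$$\kappa_j(I)=\max\{d(M_I,M_S):S\subset I,\ |I\setminus S|\le j\}.$$
Since $h-m\ge p+1$, this is finite when the points of $I$ are in general position. Put
$$\tau=p+m\log(en/m),$$
and let $\bar\kappa_j$ be the smallest $(1-e^{-2\tau})$-quantile of $\max_I\kappa_j(I)$ at normal samples of size $n$. Define
$$\kappa(I)=\max_{1\le j\le m}\big(\kappa_j(I)-\bar\kappa_j\big)^+.$$
The subsets of size $h$ that minimize $\kappa$ are called the *best subsets* of the collection. At normal samples of size at most $n$,
$$P\big(\kappa(I)=0\text{ for all }I\big)\ge1-me^{-2\tau}\ge1-e^{-\tau}\ge\tfrac12. \tag{4.1}$$

The next lemma will allow us to ignore distant points completely.

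LEMMA 4.1. *For every $\varepsilon>0$ there is an $R$ such that at normal samples, almost surely,*
$$P\big(d(M,M_H)\ge d(M_H,M_I)+R\ \big|\ M_I,M\big)\le\varepsilon$$
*whenever $h+3\le N\le n$, $|I|=h$ and $I\subsetneq H\subsetneq\{1,\dots,N\}$.*

PROOF. Let $O$ be the complement of $I$. Choose $f$, as a Borel function of $(M_I,M)$, to maximize $f^{\mathrm T}M_Of$ subject to $f^{\mathrm T}M_If=1$. Put $w=(f^{\mathrm T}z_l)_{l\in O}$ and fix $i\in H\setminus I$. Then
$$d(M,M_H)\le d(M,M_I)=\log(1+\|w\|^2),\qquad d(M_H,M_I)\ge\log(1+w_i^2).$$
So the event in question implies $w_i^2\le e^{-R}\|w\|^2$.

Let $Q$ be uniformly distributed on the orthogonal matrices of order $|O|$ that fix $(1,\dots,1)^{\mathrm T}$. Multiplying the data matrix of $O$ on the left by $Q$ preserves the normal law, $M_I$ and $M$, and turns $w$ into $Qw$. The conditional probability is therefore at most
$$\sup_{\|w\|=1}P\big((Qw)_i^2\le e^{-R}\big).$$
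Since $|O|\ge3$, the variable $(Qw)_i$ either is a nonzero constant or has a continuous distribution. These probabilities thus decrease to 0 as $R\to\infty$. They are upper semicontinuous in $w$, so by Dini's theorem the convergence is uniform. □

THEOREM 4.1. *Assume* (2.1). *For $h<N\le n$ there are nonrandomized, affine equivariant and permutation invariant Borel estimators $T_N=[h,t_N,(h-1)C_N]$, based on $N$ points, with the following properties.*

(i) *At normal samples $(T_N,M)$ is distributed as $(M_I,M)$, where $|I|=h$.*

(ii) *At every collection not contained in a hyperplane, $T_N$ lies within distance $11\Delta$ of an average of matrices $M_J$ of best subsets $J$. At almost every collection a single best subset suffices.*

(iii) *If $\mathbf X$ consists of $N\ge h+2$ points in general position, there is a finite $K(\mathbf X)$ such that $T_{N+j}(\mathbf X,y_1,\dots,y_j)=T_N(\mathbf X)$ whenever $N+j\le n$ and all $\|y_i\|\ge K(\mathbf X)$.*

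PROOF. Fix $R>\bar\kappa_m$ such that Lemma 4.1 holds with $\varepsilon=2^{-n-2}$. We construct $T_N$ with properties (i) and (ii) by induction on $N$.

*Step 1. Collections with remote points.* For a proper subset $H$ of $\{1,\dots,N\}$ with $|H|\ge h+2$, write $T_H$ for the value of $T_{|H|}$ at the points of $H$. Put
$$\delta(H)=d(T_H,M_H)+\max\{d(M_S,M_H):S\subset H,\ |S|\ge p+1\}.$$
This is finite precisely when these points are in general position. Call $H$ a *core* if $\delta(H)<\infty$ and
$$\log(1+z_i^{\mathrm T}M_H^{-1}z_i)\ge\delta(H)+R\quad\text{for all }i\notin H. \tag{4.2}$$
For $N\le h+2$ there are no cores, so no earlier estimator is needed to start the induction.

Any two cores $H$ and $H'$ are nested. Indeed, $|H\cap H'|\ge p+1$. If there is an $i\in H'\setminus H$, then (2.2) gives
$$\delta(H')\ge d(M_{H'},M_{H\cap H'})\ge\delta(H)+R,$$
and this cannot also hold with $H$ and $H'$ interchanged. Let $\mathcal R$ be the set of collections that have a core. On $\mathcal R$ define $T_N=T_H$, where $H$ is the largest core.

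Let $H$ be any core and $|I|=h$. If $I\subset H$, then $\kappa(I)\le\delta(H)$. Otherwise (2.2) gives $\kappa_m(I)\ge d(M_I,M_{I\cap H})\ge\delta(H)+R$, so that $\kappa(I)>\delta(H)$. The best subsets of the collection are therefore exactly those of $H$, and (ii) holds on $\mathcal R$ by induction.

*Step 2. Two measures.* Take a normal sample, and let $\beta_0(A)$ be the probability that it lies in $\mathcal R$ and that $(T_N,M)$ has position in $A$. If $H$ is a core, then $d(M,M_H)\ge d(M_H,T_H)+R$. By the induction hypothesis and the independence of the points outside $H$, the triple $(T_H,M_H,M)$ is distributed as $(M_I,M_H,M)$ for any fixed $I\subset H$ of size $h$. Applying Lemma 4.1 and summing over $H$, we get $\beta_0\le2^n\varepsilon\pi=\pi/4$. Hence $\beta=\pi-\beta_0$ satisfies
$$\tfrac34\pi\le\beta\le\pi.$$

Next choose a best subset $J$ uniformly at random. Let $\alpha(A)$ be the probability that the sample is not in $\mathcal R$ and that $(M_J,M)$ has position in $A$. Then $\alpha$ and $\beta$ have equal mass, and a union bound gives $\alpha\le\binom Nh\pi\le\binom nm\pi$.

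For a lower bound, fix $I$. The statistic $\kappa(I)$ is an affine invariant function of the points in $I$, so it is independent of $(M_I,M)$. If $\kappa(I)=0$ and $H$ is a core, then $I\subset H$ by Step 1, and $d(M,M_H)\ge d(M_H,M_I)+R$ by (4.2). So (4.1) and Lemma 4.1 give
$$P\big(\kappa(I)=0,\ \mathbf X\notin\mathcal R\mid M_I,M\big)\ge\tfrac12-2^n\varepsilon=\tfrac14.$$
When $\kappa(I)=0$, the subset $I$ is chosen with probability at least $1/\binom Nh$. Summing over $I$ yields $\alpha\ge\pi/4$.

By Theorem 3.1 we can therefore draw, outside $\mathcal R$, a random position $\theta'$ that has law $\beta$ and lies within $10\Delta$ of the position of $(M_J,M)$.

*Step 3. Removing the randomization.* This step is in the spirit of Dvoretzky, Wald and Wolfowitz (1951). For each ordering of a collection in general position, apply the affine map that sends its first $p+1$ points to $0,e_1,\dots,e_p$. Almost surely the $N!$ results are distinct. Otherwise a nontrivial permutation would preserve the column space of the centered data matrix. That space is a uniformly distributed proper nonzero subspace of $(1,\dots,1)^\perp$, on which the permutation does not act as a scalar, so this has probability 0. Call the lexicographically first result the *canonical form* of the collection. It is Borel and invariant, and its law has no atoms.

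Partition $\mathcal Q$ into countably many Borel cells $Q_l$ of diameter at most $\Delta/2$. The *type* of a collection is the finite set of cells that contain the position of $(M_I,M)$ for some best subset $I$. There are countably many types $u$. Put
$$\gamma_{ul}=P(\mathbf X\notin\mathcal R,\ \mathbf X\text{ has type }u,\ \theta'\in Q_l).$$
A finite nonatomic Borel measure on a Euclidean space can be split into parts of prescribed masses. It can also be mapped onto any Borel measure of the same mass on $\mathcal Q$. So, up to a null set, we can split the canonical forms of type $u$ outside $\mathcal R$ into Borel sets with the positive probabilities $\gamma_{ul}$. We map each of them into $Q_l$, with image measure $\gamma_{ul}\,\beta(\cdot\cap Q_l)/\beta(Q_l)$.

This assigns a position $\theta^*$ to almost every canonical form outside $\mathcal R$, and $\theta^*$ has law $\beta$. If $\gamma_{ul}>0$, some cell of $u$ is within $10\Delta$ of $Q_l$. Hence $\theta^*$ is within $11\Delta$ of the position of $(M_I,M)$ for some best subset $I$. Take the first such $I$. Let $T_N$ be a matrix nearest to $M_I$ among those for which $(T_N,M)$ has position $\theta^*$. This is a minimization of a continuous function over a compact orbit, so a Borel choice exists. Extend $T_N$ from the canonical forms by equivariance.

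There remains an invariant Borel null set. On it, let $T_N$ be the average of $M_J$ over all best subsets. If all subsets have $\kappa=\infty$, this average is $(h/N)M$. Now (ii) holds everywhere. The position of $(T_N,M)$ has law $\beta_0+\beta=\pi$, so (i) follows from Lemma 3.1.

*Step 4. Proof of* (iii). Let $H$ index the points of $\mathbf X$. Choose $K(\mathbf X)$ such that every point of norm at least $K(\mathbf X)$ satisfies the inequality in (4.2). If $j\ge1$ such points are added, $H$ is a core. The largest core then consists of $\mathbf X$ and fewer than $j$ of the added points. Induction on $j$ completes the proof. □

The main result follows by taking $N=n$.

THEOREM 4.2. *Let $m\ge1$ and $n\ge2m+p+1$. There are nonrandomized, affine equivariant and permutation invariant Borel estimators $t_n$ and $C_n$ with the following properties.*

(a) *At normal samples they are independent, and*
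$$t_n\sim N_p\Big(\mu,\frac\Sigma{n-m}\Big),\qquad(n-m-1)\,C_n\sim W_p(n-m-1,\Sigma).$$

(b) *At every collection in general position both breakdown points are at least $(m+1)/n$.*

(c) *Let $1\le j\le m-2$. Suppose that the data consist of a normal sample of size $n-j$ and $j$ further points of norm at least $s$, which may depend on that sample. As $s\to\infty$, the law of $(t_n,C_n)$ converges in total variation to the law in* (a), *uniformly in the further points.*

PROOF. Part (a) is Theorem 4.1(i). For (b), replace at most $m$ points of $\mathbf X$, and let $I$ consist of $h$ points that were not replaced. If $J$ is a best subset of the corrupted collection, then
$$\kappa_m(J)\le\kappa(J)+\bar\kappa_m\le\kappa(I)+\bar\kappa_m\le\kappa_m(I)+\bar\kappa_m.$$
Both $I\setminus J$ and $J\setminus I$ have at most $m$ elements. Passing through $M_{I\cap J}$ gives $d(M_J,M_I)\le2\kappa_m(I)+\bar\kappa_m$. By Theorem 4.1(ii) and the convexity of balls,
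$$d(T_n,M_I)\le2\kappa_m(I)+\bar\kappa_m+11\Delta.$$
Thus $T_n$ stays in a finite union of compact balls that depends only on $\mathbf X$, which proves (b).

For (c), Theorem 4.1(iii) shows that $T_n$ equals the value of $T_{n-j}$ at the normal sample $\mathbf X$, unless $K(\mathbf X)>s$. The probability of this event tends to 0. By Theorem 4.1(i), $T_{n-j}$ has the law in (a). □

REMARK 4.1. For $n\ge p+3$ and $m=\lfloor(n-p-1)/2\rfloor$, the value $(m+1)/n$ is the upper bound $\lfloor(n-p+1)/2\rfloor/n$ of Davies. For every $m$, both parameters in (a) attain the bounds of Theorem 2.1. The efficiency of $t_n$ is $1-m/n$. Without the requirement of an exact distribution, higher efficiency is of course possible. When $p\le m$, the size $11\Delta$ of the correction is within an absolute constant factor of the lower bound in Theorem 2.2.

**5. Bias under contamination.** A breakdown point only says that the bias is finite. The estimators of Section 4 satisfy a bound whose constant does not depend on the dimension.

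THEOREM 5.1. *Assume* (2.1). *Let $\gamma>0$, $1\le j\le m$ and $n-m-j-p\ge\gamma n$. Let $\mathbf X$ be a normal sample of size $n$, with sample mean $\bar x$ and sample covariance matrix $\hat\Sigma$. With probability at least $1-2e^{-\tau}$, every $\mathbf Y$ obtained by replacing at most $j$ points of $\mathbf X$ satisfies*
$$\big\|\Sigma^{-1/2}(t_n(\mathbf Y)-\bar x)\big\|+\big\|\Sigma^{-1/2}(C_n(\mathbf Y)-\hat\Sigma)\Sigma^{-1/2}\big\|\le K\,\frac{p+m\log(en/m)}n,$$
*where $K$ depends only on $\gamma$.*

PROOF. We may assume that $\mu=0$ and $\Sigma=\mathbf I$. The value of $K$ may change from line to line. Note that $\tau\le2n$ and $\binom nm\le e^\tau$.

The norm of an $l\times p$ standard normal matrix exceeds $\sqrt l+\sqrt p+\sqrt{2x}$ with probability at most $e^{-x}$ [Davidson and Szarek (2001)]. Also, $\|M_E\|$ is at most $|E|$ plus the squared norm of the data matrix of $E$. Apply this with $x=4\tau$ to all subsets of size $m$ and to the whole sample. Outside an event of probability at most $2e^{-3\tau}$,
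$$\|M\|\le Kn\qquad\text{and}\qquad\|M_E\|\le K\tau\quad\text{for all }|E|\le2m. \tag{5.1}$$

Let $|S|=h-j$ and $f=h-j-p\ge\gamma n$. For a fixed unit vector $v$, the variable $1/(v^{\mathrm T}W_S^{-1}v)$ is $\chi^2_f$ [Muirhead (1982), Theorem 3.2.12]. Take $v$ uniform and independent of the data, and apply (3.3) with $s=1/2$ to the last eigenvector of $W_S$. For $0<\varepsilon<1$ this gives
$$P\big(\lambda_{\min}(W_S)\le\varepsilon f/2\big)\le4^pP(\chi_f^2\le\varepsilon f)\le4^p(e\varepsilon)^{f/2}.$$
For small $\varepsilon$, depending only on $\gamma$, the sum over all $S$ is at most $e^{-6n}\le e^{-3\tau}$. Under (5.1) we also have $\|\bar x_S\|^2\le\|M\|/|S|\le K$. So outside the exceptional events, $M_S\ge(n/K)\mathbf I$ for all $S$. Together with (5.1), this shows that with probability at least $1-3e^{-3\tau}\ge1-e^{-2\tau}$,
$$d(M,M_S)\le K\tau/n\quad\text{for all }|S|\ge h-j. \tag{5.2}$$
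Since $M_S\le M_I\le M$ for $S\subset I$, it follows that $\bar\kappa_j\le K\tau/n$.

Suppose now that (5.2) and the event in (4.1) hold. The collection $\mathbf Y$ contains $h$ points of $\mathbf X$, so each of its best subsets $J$ has $\kappa(J)=0$. Let $S$ be the part of $J$ that was not replaced. Then $d(M_J(\mathbf Y),M_S)\le\bar\kappa_j$, and (5.2) applies to $S$. As $\Delta\le K\tau/n$, Theorem 4.1(ii) gives
$$d\big(T_n(\mathbf Y),M(\mathbf X)\big)\le K\tau/n.$$
With (5.1) and $m\le\tau\le2n$ we get $\|T_n(\mathbf Y)/h-M(\mathbf X)/n\|\le K\tau/n$. Both matrices have norm at most $K$, and the result follows by reading off their blocks. □

REMARK 5.1. Take $j=m$ and $\epsilon=m/n$, with $n-2m-p\ge\gamma n$. The errors with respect to $\mu$ and $\Sigma$ are then of order $\sqrt{p/n}+\epsilon\log(1/\epsilon)$ in probability. Apart from the logarithm, this is the minimax rate found by Chen, Gao and Ren (2018) for Huber's contamination model. For maximal $m$, the theorem bounds the bias by a constant depending only on $\gamma$ whenever $j\le(n-p)/2-\gamma n$. The bound is governed by the design value $m$, and does not improve when there are fewer outliers.

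**6. A one-step correction.** If randomization is allowed, the map $\Psi$ gives an explicit exact estimator. Take $N=n$ in Section 3. Let $J$ be any Borel rule for selecting $h$ of the $n$ points. It may be randomized, but its distribution must be affine invariant and must not depend on the labeling of the points. Examples are the MCD subset and its approximation by random starts and concentration steps [Rousseeuw and Van Driessen (1999)].

Standardize so that $\bar x_J=0$ and $W_J=\mathbf I$, and compute $U$ as in (3.1).

*Case 1: $\|U\|^2>4\rho$.* Draw $v$ uniformly from the unit vectors with $(v^{\mathrm T}\phi)^2\ge1-\omega$, choosing $\phi$ uniformly if the leading eigenvalue is multiple. Report $T=[h,b,L^{\mathrm T}L]$ from (3.5), transformed back to the original coordinates.

*Case 2: $\|U\|^2\le4\rho$.* Perform the following trial, which does not involve the data.

1. Draw $U'$ from (3.2). If $U'\notin\Psi(\mathcal A)$, accept it. Otherwise compute $U''=\Psi^{-1}(U')$, which amounts to dividing $q$ by $1+\rho$.
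2. Form an artificial collection whose first $h$ points are a fresh standardized normal sample and whose matrix $U$ equals $U''$. Apply the rule $J$ to it.
3. If the rule selects the first $h$ points, discard $U'$ with probability $\binom nm/\{c(\omega)\Lambda(U'')\}$. In all other cases accept $U'$.

Repeat the trial until a matrix $U'$ is accepted. Report a matrix $T$ for which $(T,M)$ has position $\theta(U')$, with a uniformly random orientation.

THEOREM 6.1. *Assume* (2.1). *The estimator $T$ is exact, and affine equivariant in distribution. The expected number of evaluations of $J$ is at most $7/3$. Whenever $M_J$ is nonsingular,*
$$d(T,M_J)\le9\Delta+V,$$
*where $V$ is a finite random variable that can be drawn before the data are seen. In particular, for every value of $V$, the estimator $T$ withstands as many outliers as $M_J$.*

PROOF. Equivariance is clear from the construction. By Lemma 3.2(i) a trial is discarded with probability at most $1/4$, so the expected number of trials is at most $4/3$.

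Let $I=\{1,\dots,h\}$, let $U$ now denote the matrix belonging to $I$, and put $\psi(U)=P(J=I\mid U)$ at a standard normal sample. This function is orthogonally invariant. The standardized points of $I$ are independent of $U$, so $\psi(U'')$ is also the probability that $I$ is selected from the artificial collection.

Let $\alpha(A)$ be the probability that Case 1 occurs and that $(T,M)$ has position in $A$. By symmetry in the labels, orthogonal invariance and Lemma 3.2(ii),
$$\alpha(A)=\frac{\binom nm}{c(\omega)}\,E\big[\psi(U)1_{\mathcal A}(U)1_A(\theta(\Psi(U)))\big].$$
By Lemma 3.2(i) this equals
$$E\left[\frac{\binom nm\,\psi(U'')}{c(\omega)\Lambda(U'')}\,1_{\Psi(\mathcal A)}(U')\,1_A(\theta(U'))\right],$$
which is the probability that a trial is discarded and has $\theta(U')\in A$. The accepted position thus has law $(\pi-\alpha)/(1-\alpha(\mathcal Q))$. Case 2 has probability $1-\alpha(\mathcal Q)$, so the position of $(T,M)$ has law $\pi$. Exactness follows from Lemma 3.1.

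In Case 1 we have $d(T,M_J)\le6\Delta$. In Case 2 we have $d(M,M_J)\le9\Delta$ by Lemma 3.2(iii), and $V=d(T,M)$ depends only on $U'$. □

Exactness in Theorem 6.1 does not require the rule $J$ to find an optimal subset, so it holds for resampling algorithms as they are actually run. On the other hand, property (c) of Theorem 4.2 is not claimed for this correction, and its constants have not been tuned for practical use. We do not know whether the estimators of Theorem 4.2 can be chosen continuous at collections in general position.
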